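# Tight Refinement Complexity of Cut Removal in Federated Trilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting planes are an effective way to split a trilevel optimization (TLO) problem among workers. The AFTO method of Jiao et al. (2024) refines its hyper-polyhedral approximation by adding a $\mu$-cut at the current point and removing the cuts whose dual variables vanish. Its analysis stops the refinement at a preset time, which leaves two questions: 1) how many refinements are needed before the newest cut is violated by at most $\delta$; 2) what the removal costs. This paper answers both for strongly convex objectives and exactly solved subproblems. If at most $M$ cuts are retained at a time, the worst-case number of refinements is $\Theta(\delta^{-(2-2^{1-M})})$ for general valid cuts. For gradient cuts of a strictly feasible convex constraint, which is the case $\mu=0$, it is $\widetilde\Theta(\delta^{-(1-(2/3)^{M-2})})$ for $M\ge2$. In particular, there is an example with three variables on which removal forces $\Omega(\delta^{-1/3})$ refinements, while ten suffice without removal.

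## Introduction

Trilevel optimization models learning tasks with three nested decisions, such as robust hyperparameter optimization (Sato, Tanaka, and Takeda 2021). It has the form
$$
\begin{array}{l}
\min\ f_1(x_1,x_2,x_3)\quad\text{s.t.}\\
\qquad x_2=\arg\min_{x_2'} f_2(x_1,x_2',x_3)\quad\text{s.t.}\\
\qquad\qquad x_3=\arg\min_{x_3'} f_3(x_1,x_2',x_3').
\end{array}
$$
AFTO (Jiao et al. 2024) turns each lower level into a constraint $h\le\varepsilon$ and approximates that constraint by $\mu$-cuts. Every $T_{\rm pre}$ iterations it adds a cut and removes the inactive ones, so that few dual variables have to be communicated. The cuts are frozen at iteration $T_1$, and the convergence theorem gives a stationary point of the frozen problem.

Two issues remain. 1) The theorem treats $T_1$ as a constant. It does not say how large $T_1$ must be for the output to nearly satisfy the next cut, or the constraint $h\le\varepsilon$ itself. 2) Removal makes each iteration cheaper, but a removed cut may have to be generated again, and this cost has not been quantified.

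To address these issues, we determine the worst-case complexity of the refinement loop. The contributions are as follows.

**1.** For valid cuts, which include $\mu$-cuts for every $\mu$, we improve the standard bound $\mathcal O(\delta^{-2})$ to $\mathcal O(\delta^{-(2-2^{1-M})})$. A sequence of valid cuts in $\mathbb R^M$ attains this bound.

**2.** For $\mu=0$ and a fixed, strictly feasible constraint, we improve the classical bound $\mathcal O(\delta^{-1})$ to $\widetilde{\mathcal O}(\delta^{-(1-(2/3)^{M-2})})$. We prove a lower bound with the same exponent. The tilde hides powers of $\log(1/\delta)$.

**3.** On the instances that give this lower bound, keeping all cuts takes at most $10(M-2)$ refinements. The whole polynomial cost is therefore caused by removal.

| Retained cuts $M$ | 1 | 2 | 3 | 4 | 5 | Previous bound |
|---|---|---|---|---|---|---|
| Valid cuts | 1 | 3/2 | 7/4 | 15/8 | 31/16 | 2 |
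| Gradient cuts | 0 | 0 | 1/3 | 5/9 | 19/27 | 1 |

*Table 1: Exact worst-case exponents of $1/\delta$.*

## Related Work

### Trilevel Optimization

A hypergradient method for TLO is given by Sato, Tanaka, and Takeda (2021). Cut removal is used for distributed bilevel problems by Jiao et al. (2023) and for TLO by Jiao et al. (2024). Later work introduces zeroth order cuts (Jiao, Yang, and Jian 2024) and nonlinear cuts for deeper hierarchies, with a faster stationarity rate (Jiao, Yang, and Huang 2026). These analyses also end the refinement at a preset iteration. This work instead studies the number of refinements.

### Polyhedral Approximation

Kelley's method (Kelley 1960) keeps all cuts. Convergence with removal was studied by Topkis (1970) and Eaves and Zangwill (1971), and over networks by Bürger, Notarstefano, and Allgöwer (2014). The arithmetic rate $\mathcal O(1/\delta)$ under removal goes back to Topkis. The bound $\mathcal O(\delta^{-2})$ follows from the usual estimate that each cut gains $\Omega(\delta^2)$, as in Tsochantaridis et al. (2005). Linear rates are known under additional structure (Topkis 1982; Zhou, Gupta, and Udell 2018), with constants that depend on that structure.

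The closest lower bounds let the dimension grow. These are the $\Omega(1/\delta)$ bounds of Zhang, Saha, and Vishwanathan (2010) and Jaggi (2013), and the exponential example for Wolfe's method of De Loera, Haddock, and Rademacher (2020). To our knowledge, neither the exponents in Table 1 nor a polynomial lower bound for this loop with gradient cuts in fixed dimension has appeared before. The general idea of restarting a smaller hard instance inside a larger one is familiar from Klee and Minty (1972).

## Hyper-Polyhedral Approximation with Cut Removal

### Refinement Algorithm

Let $x\in\mathbb R^d$ collect the variables that remain after the consensus equalities are eliminated, and let $f$ be the first level objective. A *cut* is an inequality $c(x)=b_c-\langle a_c,x\rangle\le0$, with normal $a_c$ and offset $b_c$. We study one layer of cuts and assume that the approximate problem is solved exactly between refinements.

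> **Algorithm 1: Refinement with cut removal**
>
> Set $P^0=\emptyset$ and $x^0=\arg\min f$. For $t=0,1,\dots$:
>
> 1. Generate a cut $c^t$ at $x^t$. Its violation is $\nu_t=c^t(x^t)$. Stop if $\nu_t\le\delta$.
> 2. Let $x^{t+1}$ minimize $f$ subject to $P^t\cup\{c^t\}$, with dual variables $\lambda^{t+1}$.
> 3. Let $P^{t+1}$ consist of the cuts with $\lambda_c^{t+1}>0$.

Every cut in $P^t$ is tight at $x^t$, and
$$
\nabla f(x^t)=\sum\nolimits_{c\in P^t}\lambda_c^t a_c. \tag{1}
$$

### Generating Cuts

Let $h$ be $\mu$-weakly convex. The $\mu$-cut at $y$ is
$$
h(y)+\langle\nabla h(y),x-y\rangle\le\varepsilon+\mu(\alpha+\|y\|^2).
$$
It holds whenever $h(x)\le\varepsilon$ and $\|x\|^2\le\alpha$. We distinguish two cases.

**Valid cuts.** All generated cuts have a common feasible point. This allows any $\mu$. It also allows $h$ to change between refinements, as the second layer function of AFTO does, provided a common feasible point remains.

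**Gradient cuts.** The function $h$ is fixed and convex, and $\mu=0$. Subgradients are allowed. Here $\nu_t=h(x^t)-\varepsilon$ is the true constraint violation.

### Structure of the Retained Cuts

**Assumption 1 (Regularity).** The function $f$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, and $\|a_c\|\le1$ for all cuts.

The two unit constants are normalizations. Write $\Delta^t=x^{t+1}-x^t$ and $p_t=f(x^{t+1})-f(x^t)$. Cuts are ordered by age, and a cut that is generated again counts as a new one.

**Proposition 1.** *Under Assumption 1:*

*(a) $c^t\in P^{t+1}$ and $\langle a_{c^t},\Delta^t\rangle=\nu_t$. All other normals in $P^{t+1}$ are orthogonal to $\Delta^t$.*

*(b) The normals in $P^t$ are linearly independent, so $|P^t|\le d$.*

*(c) $\nu_t^2\le\|\Delta^t\|^2\le2p_t$, and $\lambda^{t+1}_{c^t}\nu_t=\langle\nabla f(x^{t+1}),\Delta^t\rangle\le2\kappa p_t$.*

The next proposition drives both upper bounds. It says that a cut which gained little when it entered can carry a large dual variable only if the newer cuts carry substantial dual variables too.

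**Proposition 2.** *Under Assumption 1, let $c^s\in P^t$. Suppose $\nabla f(x^t)=\beta a_{c^s}+a'+e$, where $a'$ lies in the span of the normals in $P^t$ older than $c^s$. Then*
$$
|\beta|\,\nu_s\le5\kappa\big(p_s+\|e\|\sqrt{p_s}\big).
$$

Both propositions are proved in Appendix A.

## Discussion

**Definition 1 (Refinement complexity).** Let $T(\delta)=\min\{t:\nu_t\le\delta\}$, and let $M$ be an upper bound on $|P^t|$ for $t\le T(\delta)$. By Proposition 1, one may always take $M=d$.

**Assumption 2 (Feasibility).** There are a point $x^\circ$ and a number $\sigma\ge0$ such that $f(x^\circ)-\min f\le D$ and every generated cut satisfies $c(x^\circ)\le-\sigma$.

Valid cuts satisfy this with $\sigma=0$. Gradient cuts satisfy it with $\sigma=\varepsilon-h(x^\circ)$ for any feasible $x^\circ$.

**Theorem 1 (Refinement Complexity for Valid Cuts).**

*(i) Under Assumptions 1 and 2, there is $C=C(\kappa,M)$ such that*
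$$
T(\delta)\le C\big(1+\sqrt D/\delta\big)^{2-2^{1-M}}.
$$

*(ii) Fix $M\ge1$. For all small $\delta$, there is a sequence of cuts in $\mathbb R^M$ that satisfies both assumptions with $f=\frac12\|x\|^2$ and $D=800$, and for which $T(\delta)=\Omega(\delta^{-(2-2^{1-M})})$.*

The two parts are proved in Appendices B and C.

**Theorem 2 (Refinement Complexity for Gradient Cuts).** *Let $e_1=0$, and let $e_M=1-(2/3)^{M-2}$ for $M\ge2$.*

*(i) Suppose gradient cuts satisfy Assumptions 1 and 2 with $\sigma>0$, and put $B=2+D/(\sigma\delta)$. There is $C=C(\kappa,M)$ such that*
$$
T(\delta)\le C\,B^{e_M}(\log_2 B)^{C}.
$$

*(ii) Fix $M\ge3$. For all small $\delta$, there are a quadratic $f$ with $\kappa=1$ and a convex, $1$-Lipschitz, piecewise affine $h$ on $\mathbb R^{2M-3}$ with the following properties.*

- *Assumption 2 holds with $D$ and $\sigma>0$ depending only on $M$.*
- *Algorithm 1 retains at most $M$ cuts, and $T(\delta)=\Omega(\delta^{-e_M})$.*
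- *Without removal, adding a maximal affine piece of $h$ in each round reaches violation at most $\delta$ within $10(M-2)$ refinements.*

The two parts are proved in Appendices D and E. At every iterate of the slow run, $h$ has a unique maximal piece. Convolution with a sufficiently narrow symmetric smooth kernel therefore gives a convex $C^\infty$ function with the same lower bound.

**Consequences.** AFTO performs $\lfloor T_1/T_{\rm pre}\rfloor$ refinements. In our model, guaranteeing a $\delta$-feasible output requires this number to grow like $\delta^{-e_M}$, even for a convex constraint and a perfectly conditioned objective. Solving the subproblems faster does not remove this cost. In terms of dimension, the worst case for gradient cuts is polylogarithmic for $d\le2$ and $\widetilde\Theta(\delta^{-1/3})$ for $d=3$. For large $d$, its exponent is $1-2^{-\Theta(d)}$.

**Scope.** The theorems concern Algorithm 1 and do not analyze the transient dynamics of AFTO for a fixed $T_{\rm pre}$. The cuts in Theorem 1(ii) are not claimed to be $\mu$-cuts of one fixed function. The function in Theorem 2(ii) is a general convex constraint and need not be a squared distance to a lower-level solution.

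## Example

We describe informally the case $M=3$ of Theorem 2(ii). The objective is $\zeta+\frac12\|(\zeta,u,v)\|^2$. There are two families of nearly horizontal cuts,
$$
\zeta\ge b+\theta u\qquad\text{and}\qquad\zeta\ge b+\theta v,
$$
together with a few vertical walls.

Suppose a cut of the first family is retained and the second family has been removed. A slightly slanted wall sends the iterate out to $v\approx\delta/\theta$, where the second family is violated by order $\delta$. A cut of that family enters and brings the iterate back. Another wall then makes the first family inactive, so it is removed, and the cycle repeats with $u$ and $v$ exchanged.

Each cycle raises $\zeta$ by order $\theta\delta$, and the excursion costs order $(\delta/\theta)^2$ in the objective. These balance at $\theta\approx\delta^{1/3}$, so closing a gap of order $\delta$ takes order $\delta^{-1/3}$ cycles. For larger $M$, the same mechanism is used recursively to slow down the movement of a wall.

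## Conclusion

Existing analyses of federated trilevel learning freeze the cuts after a preset time. We have determined how long the refinement must continue in the worst case when inactive cuts are removed and subproblems are solved exactly. The exponents are exact for every number of retained cuts. For gradient cuts, the exact exponent as a function of the dimension alone remains open for $d\ge4$.

## References

Bürger, M.; Notarstefano, G.; and Allgöwer, F. 2014. A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Transactions on Automatic Control*, 59(2).

De Loera, J. A.; Haddock, J.; and Rademacher, L. 2020. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1).

Eaves, B. C.; and Zangwill, W. I. 1971. Generalized cutting plane algorithms. *SIAM Journal on Control*, 9(4).

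Jaggi, M. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*.

Jiao, Y.; Yang, K.; and Huang, J. 2026. Federated soft poly-level learning over a distributed network with guaranteed convergence. arXiv:2611.17722.

Jiao, Y.; Yang, K.; and Jian, C. 2024. Unlocking trilevel learning with level-wise zeroth order constraints. arXiv:2412.07138.

Jiao, Y.; Yang, K.; Wu, T.; Jian, C.; and Huang, J. 2024. Provably convergent federated trilevel learning. In *AAAI*. arXiv:2312.11835.

Jiao, Y.; Yang, K.; Wu, T.; Song, D.; and Jian, C. 2023. Asynchronous distributed bilevel optimization. In *ICLR*.

Kelley, J. E. 1960. The cutting-plane method for solving convex programs. *Journal of SIAM*, 8(4).

Klee, V.; and Minty, G. J. 1972. How good is the simplex algorithm? In *Inequalities III*.

Sato, R.; Tanaka, M.; and Takeda, A. 2021. A gradient method for multilevel optimization. In *NeurIPS*.

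Topkis, D. M. 1970. Cutting-plane methods without nested constraint sets. *Operations Research*, 18(3).

Topkis, D. M. 1982. A cutting-plane algorithm with linear and geometric rates of convergence. *Journal of Optimization Theory and Applications*, 36.

Tsochantaridis, I.; Joachims, T.; Hofmann, T.; and Altun, Y. 2005. Large margin methods for structured and interdependent output variables. *JMLR*, 6.

Zhang, X.; Saha, A.; and Vishwanathan, S. V. N. 2010. Lower bounds on rate of convergence of cutting plane methods. In *NeurIPS*.

Zhou, S.; Gupta, S.; and Udell, M. 2018. Limited memory Kelley's method converges for composite convex and submodular objectives. In *NeurIPS*.

## Appendix A. Proofs of Propositions 1 and 2

For the inductions we allow nonempty starting sets. A *run* is a finite sequence $(x^t,P^t)_{0\le t\le T}$ produced by steps 2 and 3 with $\nu_t>0$. The set $P^0$ may be any set of cuts that are tight at $x^0$, have independent normals, and satisfy (1) with positive dual variables. These *initial* cuts are the oldest, in some fixed order. The *width* of a run is $\max_t|P^t|$, and its *length* is $T+1$. We prove both propositions for runs.

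**Proof of Proposition 1.** If $c^t\notin P^{t+1}$, then $x^{t+1}$ satisfies the optimality conditions for $P^t$. Hence $x^{t+1}=x^t$, which contradicts $\nu_t>0$. So $c^t$ is tight at $x^{t+1}$, and the other cuts of $P^{t+1}$ are tight at both points. This proves (a).

If $c^s\in P^t$, the older cuts of $P^t$ belong to $P^{s+1}$. By (a), their normals are orthogonal to $\Delta^s$, so
$$
\operatorname{dist}\big(a_{c^s},\ \text{span of the older normals in }P^t\big)\ge\nu_s/\|\Delta^s\|. \tag{2}
$$
This proves (b).

Since $x^{t+1}$ satisfies $P^t$, we have $\langle\nabla f(x^t),\Delta^t\rangle\ge0$. Strong convexity gives $2p_t\ge\|\Delta^t\|^2$, and (a) gives $\|\Delta^t\|\ge\nu_t$. The equality in (c) follows from (1) and (a). Smoothness gives
$$
\langle\nabla f(x^{t+1}),\Delta^t\rangle\le p_t+\tfrac\kappa2\|\Delta^t\|^2\le2\kappa p_t.\qquad\square
$$

**Proof of Proposition 2.** The vector $z=x^{s+1}-x^t$ is orthogonal to $a_{c^s}$ and $a'$. Therefore
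$$
0\ge f(x^{s+1})-f(x^t)\ge\langle e,z\rangle+\tfrac12\|z\|^2,
$$
so $\|z\|\le2\|e\|$. Take the inner product of the decomposition of $\nabla f(x^t)$ with $\Delta^s$. By Proposition 1,
$$
|\beta|\nu_s\le\langle\nabla f(x^{s+1}),\Delta^s\rangle+(\kappa\|z\|+\|e\|)\|\Delta^s\|
\le2\kappa p_s+3\kappa\|e\|\sqrt{2p_s}.\qquad\square
$$

We will use two operations on runs.

**Restriction.** Suppose a set $S$ of cuts is retained throughout a time interval. On that interval, the iterates form a run in the affine space where $S$ is tight, with retained sets $P^t\setminus S$. Normals and gradients are replaced by their orthogonal projections, so Assumption 1 persists. The violations and the remaining dual variables are unchanged. The gradient norm becomes $\operatorname{dist}(\nabla f(x^t),\operatorname{span}S)$, where $\operatorname{span}S$ is the span of the normals.

**Scaling.** Replacing $f(x)$ by $f(\rho x)/\rho^2$ and $c(x)$ by $c(\rho x)/\rho$ preserves Assumption 1. It divides violations, gradients and dual variables by $\rho$.

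From now on, implied constants depend only on $\kappa$ and the width.

## Appendix B. Proof of Theorem 1(i)

Let $U_m(R)$ be the largest length of a run of width at most $m$ with all violations at least $1$ and $\|\nabla f(x^T)\|\le R$. Such a run has $\sum_tp_t\le R^2/2$, so $U_m(R)\le1+R^2$. We prove by induction on $m$ that
$$
U_m(R)=\mathcal O\big(R^{2-2^{1-m}}\big)\qquad(R\ge1).
$$
Proposition 1(a) gives $U_0=1$.

Let $m\ge1$. Set $R_0=R/2$ and $R_i=\sqrt{R_{i-1}/(11\kappa)}$, so that $R_i=\Theta(R^{2^{-i}})$. We may assume that $R$ is large enough that $R_m\ge1$. At most $U_m(R/2)$ iterates occur up to the last time the gradient norm is at most $R_0$.

Consider a later time $t$. Let $r_i$ be the distance from $\nabla f(x^t)$ to the span of the $i$ oldest normals in $P^t$. Then $r_0>R_0$ and $r_{|P^t|}=0$. Take the least $i$ with $r_i<R_i$, and let $c$ be the $i$-th oldest cut. Assign $t$ to the pair $(i,c)$.

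Either $c$ is initial, or $c=c^s$ with $p_s\ge R_i^2$. Indeed, if $p_s<R_i^2$, apply Proposition 2 with $e$ the orthogonal residual, whose norm is $r_i$. It gives
$$
r_{i-1}\le|\beta|+r_i<10\kappa R_i^2+R_i\le R_{i-1},
$$
contrary to the choice of $i$. So for each $i$ there are at most $m+R^2/R_i^2$ possible cuts $c$.

The set of retained cuts older than $c$ can only shrink. Hence the $i$ oldest cuts stay the same between the first and last times assigned to $(i,c)$. Restricting to them shows that at most $U_{m-i}(R_i)$ times are assigned to this pair. Thus
$$
U_m(R)\le U_m(R/2)+\sum_{i=1}^m\Big(m+\frac{R^2}{R_i^2}\Big)U_{m-i}(R_i).
$$
By induction, each summand is $\mathcal O(R^2R_i^{-2^{1-m+i}})=\mathcal O(R^{2-2^{1-m}})$. Summing the geometric series over $R,R/2,\dots$ proves the claim.

Finally, Assumption 2 gives $f(x^t)\le f(x^\circ)$, so $\|\nabla f(x^t)\|\le\sqrt{2\kappa D}$. Scaling by $\delta$ completes the proof. $\square$

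## Appendix C. Proof of Theorem 1(ii)

Let $f=\frac12\|x\|^2$. For $m\ge0$ and $R>0$, we first build a run $\mathcal R_m(R)$ in $\mathbb R^m$, starting from $P^0=\emptyset$, with these properties:

- All violations equal $1$, and all iterates have norm at most $R$.
- The retained cuts have orthonormal normals and positive offsets.
- The length is $\Omega(R^{2-2^{1-m}})$.

For $m=0$ or $R<10$, take the single iterate $0$. Otherwise, start with the cut $\langle\mathbf e_1,x\rangle\ge1$ and proceed in stages.

A stage starts at $ru$, where $\|u\|=1$ and the only retained cut is $\langle u,x\rangle\ge r$. Execute $\mathcal R_{m-1}(\sqrt r)$ in $u^\perp$, during which this cut stays retained. The last iterate is $x'=ru+z$ with $\|z\|^2\le r$. Now add the cut
$$
\langle u',x\rangle\ge r',\qquad u'=x'/\|x'\|,\qquad r'=\|x'\|+1\in[r+1,\,r+\tfrac32].
$$
The point $r'u'$ is a multiple of $x'$ by a factor greater than one. It strictly satisfies every previously retained cut, since those are tight at $x'$ and have positive offsets. Hence it is the next iterate, and only the new cut is retained.

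Perform stages while $r\le R-\frac32$. There are $\Omega(R)$ stages with $r\ge R/2$, and each has length $\Omega(R^{1-2^{1-m}})$. This completes the induction.

It remains to provide a common feasible point. Take $m=M$ and $R=1/\delta$, and change the outermost stages in three ways.

1. Start with the cut $\langle\mathbf e_1,x\rangle\ge R/2$.
2. Negate each inner run if necessary, so that $\langle z,\mathbf e_1\rangle\ge0$. Then $\langle u',\mathbf e_1\rangle\ge\langle u,\mathbf e_1\rangle\sqrt{r/r'}$, so $\langle u,\mathbf e_1\rangle\ge1/\sqrt2$ in every stage.
3. Replace each inner cut $\langle a,x\rangle\ge b$ by $\langle a+2u,x\rangle\ge b+2r$.

The third change has no effect on the hyperplane $\langle u,x\rangle=r$, and it keeps the offsets positive. The dual variable of the outer cut is at least $r-2\sqrt{Mr}$, which is positive for small $\delta$. So this change leaves the iterates and violations as they were.

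The point $10R\mathbf e_1$ satisfies every cut, because $10R/\sqrt2\ge r$ and $(\sqrt2-1)10R\ge3R\ge b+2r$. Divide all cuts by $3$ and scale with $\rho=1/(4\delta)$. Then all normals have norm at most $1$, all violations exceed $\delta$, and $x^\circ=40\mathbf e_1$ is feasible. $\square$

## Appendix D. Proof of Theorem 2(i)

Call a run *greedy* if $c(x^t)\le\nu_t$ for every $t<T$ and every cut $c$ of the run. Gradient cuts give greedy runs, since $c\le h-\varepsilon$. Restriction and scaling preserve this property.

Write $\Lambda^t=\sum_c\lambda_c^t$. Assumption 2 and (1) give $f(x^\circ)\ge f(x^t)+\sigma\Lambda^t$, so $\Lambda^t\le D/\sigma$.

Let $V_m(B)$ be the largest length of a greedy run of width at most $m$ with all violations at least $1$ and $\Lambda^T\le B$. After scaling by $\delta$, it suffices to prove $V_m(B)=\widetilde{\mathcal O}(B^{e_m})$. We use induction on $m\ge1$.

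### Reduction to Windows

Since $\|\nabla f(x^T)\|\le B$, the total gain is at most $B^2/2$, and $V_m(B)\le1+B^2$. For $t<T$, greediness gives
$$
f(x^T)-f(x^t)\le\langle\nabla f(x^T),x^T-x^t\rangle=\sum\nolimits_c\lambda_c^T\,c(x^t)\le B\nu_t. \tag{3}
$$
Define a *$B$-window* to be a greedy run with violations at least $1$, total gain $\sum_t p_t\le4B$, and $\Lambda^t\ge B$ at all times.

At most $V_m(B/2)$ iterates occur up to the last time with $\Lambda^t\le B/2$. Group the later times by the value of $f(x^T)-f(x^t)$. Group $0$ has values at most $2B$, and group $k\ge1$ has values in $(2^kB,2^{k+1}B]$. There are $\mathcal O(\log B)$ groups, and each is a time interval. By (3), group $k$ becomes a $(B/2^{k+1})$-window after scaling by $2^k$.

Repeating this for $B/2,B/4,\dots$ costs one more logarithm. It is therefore enough to show that a $B$-window of width at most $m$ has length $\widetilde{\mathcal O}(B^{e_m})$. Its length is at most $1+8B$, so we may assume that $B$ is large.

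For $m=1$, Proposition 1(c) gives $p_t\ge B/(2\kappa)$, so the window has bounded length. Hence $V_1(B)=\widetilde{\mathcal O}(1)$.

For $m\ge2$, set
$$
B_0=B,\qquad B_i=\Big(\frac{B_{i-1}}{21\kappa}\Big)^{2/3},\qquad w=\frac{B_{m-2}}{2m},\qquad p=\frac{w}{8\kappa^{3/2}}.
$$
We may assume $B_{m-2}\ge1$. A retained cut is *heavy* if its dual variable is at least $w$. The dual variables of the other cuts sum to less than $B_{m-2}/2$. We divide the times into three types.

### Type I: Large Gains

A time $t$ has type I if $t=0$, or $p_{t-1}>p$, or an initial cut was removed in the step to $t$. There are at most $1+m+4B/p=\mathcal O(B^{e_m})$ such times.

### Type II: At Most $m-2$ Heavy Cuts

List the heavy cuts at such a time $t$ from oldest to newest as $c_1,\dots,c_q$. Since $\Lambda^t\ge B$, we have $1\le q\le m-2$. In particular, this type does not occur for $m=2$.

Let $\Lambda_i$ be the sum of the dual variables of all cuts newer than $c_i$, and let $\Lambda_0=\Lambda^t$. Then $\Lambda_0\ge B_0$ and $\Lambda_q<B_q$. Take the least $i$ with $\Lambda_i<B_i$. It satisfies
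$$
\lambda^t_{c_i}\ge B_{i-1}-\tfrac32B_i\ge B_{i-1}/2.
$$
If $c_i=c^s$ and $p_s<B_i$, apply Proposition 2 to (1), with $\|e\|\le\Lambda_i$. It gives $\lambda^t_{c_i}\le10\kappa B_i^{3/2}<B_{i-1}/2$, a contradiction. So for each $i$ there are at most $m+4B/B_i$ possible cuts $c_i$.

Assign $t$ to $(i,c_i,k)$, where $k\ge i$ is the position of $c_i$ in $P^t$ by age. As in Appendix B, restriction to the $k$ oldest cuts shows that each triple receives at most $V_{m-i}(B_i)$ times. Since $B_i=\Theta(B^{(2/3)^i})$, induction bounds the number of times of type II by
$$
\sum_{i=1}^{m-2}m\Big(m+\frac{4B}{B_i}\Big)V_{m-i}(B_i)
=\sum_{i=1}^{m-2}\widetilde{\mathcal O}\Big(B\,B_i^{-(2/3)^{m-i-2}}\Big)
=\widetilde{\mathcal O}(B^{e_m}).
$$

### Type III: All Other Times

We show that any interval $J$ of such times has polylogarithmic length. This finishes the proof, because every maximal such interval follows a time of type I or II.

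For $t\in J$, the newest cut has dual variable at most $2\kappa p<w$. Hence $P^t=S^t\cup\{c^{t-1}\}$, where $S^t$ consists of $m-1$ heavy cuts. Let $\operatorname{vol}(S)$ be the volume of the parallelepiped spanned by the normals in $S$, with $\operatorname{vol}(\emptyset)=1$. Define
$$
r_t=\operatorname{dist}(\nabla f(x^t),\operatorname{span}S^t),\qquad Q_t=\operatorname{vol}(S^t)\big(r_t+\kappa\sqrt{2p}\big).
$$
Put $\vartheta=\operatorname{vol}(P^t)/\operatorname{vol}(S^t)$. Equation (1) gives $r_t\le2\kappa p\,\vartheta$, and (2) gives $\vartheta\ge1/\sqrt{2p}$. Thus
$$
Q_t\le4\kappa p\operatorname{vol}(P^t). \tag{4}
$$

Suppose $t,t+1\in J$ and $S^{t+1}\ne S^t$. Then $S^{t+1}=P^t\setminus\{c\}$ for a cut $c$ that is heavy at time $t$. By (1),
$$
\operatorname{dist}(\nabla f(x^t),\operatorname{span}S^{t+1})=\lambda_c^t\,\frac{\operatorname{vol}(P^t)}{\operatorname{vol}(S^{t+1})}.
$$
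The gradient changes by at most $\kappa\sqrt{2p}$ in this step. With (4), this gives
$$
Q_{t+1}\ge w\operatorname{vol}(P^t)\ge2\sqrt\kappa\,Q_t.
$$

Suppose instead that $S^t$ stays constant from $t$ to $t'$. Let $f_*$ be the minimum of $f$ on the affine space where $S^t$ is tight. Then
$$
r_{t'}^2\ge2\big(f(x^{t'})-f_*\big)\ge2\big(f(x^t)-f_*\big)\ge r_t^2/\kappa,
$$
so $Q_{t'}\ge Q_t/\sqrt\kappa$.

Split $J$ into maximal stretches on which $S^t$ is constant. By the last two estimates, $Q_t$ at least doubles from the start of one stretch to the start of the next. The set $I$ of surviving initial cuts is constant on $J$. By (2), (4) and $\|\Delta^s\|^2\le8B$,
$$
\kappa\sqrt{2p}\,(8B)^{-m/2}\le Q_t/\operatorname{vol}(I)\le4\kappa p.
$$
So there are $\mathcal O(\log B)$ stretches. Restriction to $S^t$ shows that each has length at most $V_1(B)=\widetilde{\mathcal O}(1)$. $\square$

## Appendix E. Proof of Theorem 2(ii)

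### The Instance

Put $\ell=M-2$, $G=2\cdot100^{3\ell+2}$ and $B=1/(G\delta)$. We first work with violation threshold $1$ and rescale at the end. We take $\varepsilon=0$, since any other value is obtained by adding a constant to $h$.

Block $0$ has one coordinate $\zeta$. Each block $j=1,\dots,\ell$ has two coordinates $w_{j,0},w_{j,1}$. Let $f(x)=\frac12\|x\|^2+B\zeta$, and define
$$
\varphi_j=8(B/8)^{(2/3)^j},\qquad\theta_j=\varphi_j/\varphi_{j-1},\qquad n_j=\lfloor1/(7G\theta_j)\rfloor.
$$
Then $\varphi_{j-1}=8\theta_j^{-3}$. For small $\delta$, we have $\theta_j\le1/100$ and $n_j\ge1$. The constraint is built from the following inequalities.

| Name | Inequality | Range | Rank |
|---|---|---|---|
| $W(u)$ | $u\ge-6$ | $u$ any coordinate | $3\ell+2$ |
| $E(u)$ | $u\ge-2$ | $u$ in block $j\ge0$ | $3j+1$ |
| $Z(u)$ | $u+\theta_jv\ge-1$ | $u,v$ the coordinates of block $j\ge1$, in either order | $3j$ |
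| $H_n(y)$ | $y\ge-3+7n\theta_j+\theta_jw_{j,\,n\bmod2}$ | $y$ in block $j-1$, $1\le j\le\ell$, $0\le n\le n_j$ | $3j-1$ |

The *deficit* of an inequality is its right side minus its left side. Its *weight* is $100^{\rm rank}$. For $H_n(y)$, the weight has the additional factor
$$
\exp\big(-7n\theta_j/(1+9\theta_j)\big)\in[0.99,1].
$$
Let $h$ be the maximum of the weighted deficits. It is convex and $G$-Lipschitz. Wherever one piece is the unique maximum, the gradient cut is the corresponding inequality.

At $x^0$, we have $\zeta=-B$ and all other coordinates vanish. The deficit of $W(\zeta)$ is $B-6$, and every other violated inequality has lower rank and deficit at most $B$. So $W(\zeta)$ enters first.

### The Run

The run consists of nested phases. During *phase $j$*, each block $i<j$ has one selected coordinate $u_i$, with $u_0=\zeta$. For each $1\le i<j$, one cut $H_n(u_{i-1})$ that involves $u_i$ stays retained. We call these $j-1$ cuts the *chain*. The unselected coordinates of these blocks are zero, and so are all blocks after $j$.

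Write $y=u_{j-1}$, $\theta=\theta_j$ and $H_n=H_n(y)$. For a given $n$, let $u=w_{j,\,n\bmod2}$, and let $v$ be the other coordinate of block $j$. The phase starts with $n=0$ and visits the following states.

| State | Retained besides the chain | $(u,v)$ | Next cut |
|---|---|---|---|
| 1 | $W(y)$ | $(0,0)$ | $H_0$ |
| 2 | $W(y),H_0$ | $(-3/\theta,0)$ | $W(u)$ |
| 3 | $H_n,W(u)$ | $(-6,0)$ | see below |
| 4 | $H_n,E(u)$ | $(-2,0)$ | $Z(u)$ |
| 5 | $H_n,E(u),Z(u)$ | $(-2,1/\theta)$ | $H_{n+1}$, or $H_{n-1}$ if $n=n_j$ |
| 6 ($n<n_j$) | $H_n,Z(u),H_{n+1}$ | $u=\frac{-1+7\theta}{1+\theta},\ v=u-7$ | $W(v)$ |
| 7 ($n=n_j$) | $H_n,Z(u),H_{n-1}$ | $u=\frac{-1-7\theta}{1+\theta},\ v=u+7$ | $E(y)$ |

State 6 leads to state 3 with $n$ increased by one, which exchanges $u$ and $v$. State 7 ends the phase. The next iterate has $y=-2$ and block $j$ equal to zero, and it retains only the chain and $E(y)$.

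If $j=\ell$, the next cut in state 3 is $E(u)$. If $j<\ell$, state 3 is state 1 of phase $j+1$ with $u_j=u$, and the end of that phase produces state 4. At most $(\ell-1)+3=M$ cuts are retained at any time.

Tightness of the retained cuts determines the selected coordinates. We have $y=-6$ in states 1 and 2, and $y=-3+7n\theta+\theta u$ in the others. In all cases $u_i\in[-6,-2]$ for $i<j$.

We now verify that Algorithm 1 follows this description.

### Dual Variables

The weights only rescale the dual variables, so we use the unweighted inequalities. Put $g_0=B+\zeta$ and $g_i=u_i+\theta_ig_{i-1}$. Induction gives $\varphi_i-7\le g_i\le\varphi_i$.

Equation (1) holds in the blocks before $j$ if the chain has dual variables $g_0,\dots,g_{j-2}$ and the listed cuts that involve $y$ have total dual variable $g=g_{j-1}$. Here $8\theta^{-3}-7\le g\le8\theta^{-3}$. Solving (1) in block $j$ gives the following values, in the order of the table.

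- State 1: $g$.
- State 2: $g-3\theta^{-2}$ and $3\theta^{-2}$.
- States 3 and 4: $g$ and $\theta g+u$.
- State 5: $g$, $\ \theta g-2-\theta^{-2}$ and $\theta^{-2}$.
- States 6 and 7: $g-\omega+v/\theta$, $\ \omega$ and $\omega-v/\theta$, where $\omega=(\theta g+u+v)/(1+\theta)$.

In the last case, $|v|\le8$ and $7\theta^{-2}\le\omega\le9\theta^{-2}$. All these values are positive because $\theta\le1/100$. At the end of the phase, $E(y)$ has dual variable $g>0$.

### Removed Cuts

Each cut that leaves is strictly satisfied at the new point.

- From state 2 to state 3, $W(y)$ leaves, and $y>-6$.
- From state 3 to state 4 with $j=\ell$, $W(u)$ leaves, and $u=-2$.
- From state 5 to state 6 or 7, $E(u)$ leaves, and $u>-2$.
- After state 6, in the old notation, $u=0$, $v=-6$ and $y=-3+7n\theta+\theta$. So $H_n$ and $Z(u)$ are strict.
- After state 7, $y=-2$ and $u=v=0$. So $H_n$, $H_{n-1}$ and $Z(u)$ are strict.

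Each new point therefore satisfies the optimality conditions of its subproblem. The tight normals are independent, so the dual variables are unique and the retained sets are as listed.

### Generated Cuts

We check that the stated next cut is the unique maximal piece of $h$. Three observations apply in every state of phase $j$.

- Inequalities that involve only blocks before $j$ are violated only if their rank is at most $3j-2$, and their deficits are at most $5$.
- The cuts $H_m(y')$ for the unselected coordinate $y'=0$ of block $j-1$ are satisfied, since $\theta u,\theta v\le1$.
- Inequalities that involve a block after $j$ are satisfied, except possibly $H_m(u)$ when $u<-2$ and $H_m(v)$ when $v<-2$.

Put $\bar\nu=1+9\theta$. We identify the best cut of the highest violated rank in each state.

*State 1.* The highest violated rank is that of the cuts $H_m$. Their weighted deficits are proportional to $(3+z)e^{-z/\bar\nu}$, with $z=7m\theta$. This is strictly decreasing for $z\ge0$, so $H_0$ is best.

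*State 2.* The only violated cut of top rank is $W(u)$. Its deficit is $3/\theta-6$, and no deficit exceeds $3/\theta$. So it is the maximal piece.

*State 3, with $j=\ell$.* The only violated cut of the highest violated rank is $E(u)$, with deficit $4$.

*State 4.* The only violated cut of the highest violated rank is $Z(u)$, with deficit $1$.

*State 5.* No cut of rank at least $3j$ is violated. If $m\equiv n\pmod 2$, the deficit of $H_m$ is at most $1/G$. Otherwise it equals $\bar\nu+z$ with $z=7\theta(m-n-1)$, and the weighted deficit is proportional to $(\bar\nu+z)e^{-z/\bar\nu}$. This function is strictly increasing for $z<0$ and strictly decreasing for $z>0$. The best cut is thus $H_{n+1}$ if it exists, and $H_{n-1}$ otherwise. Its deficit is at least $1-5\theta$.

*State 6.* The only violated cut of top rank is $W(v)$, with deficit $1-u>1$.

*State 7.* The deepest cuts $H_m$ of both parities are tight, and no cut of rank at least $3j-1$ is violated. The only violated cut of rank $3j-2$ is $E(y)$, with deficit at least $1-1/G$.

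In every state other than state 2, the selected deficit is at least $0.9$ and all deficits of lower rank are at most $8$. Weights of different ranks differ by a factor of at least $99$. So the selected cut is always the unique maximal piece, and $h>1$ in every listed state.

### Counting Refinements

Each phase $j$ visits state 3 exactly $n_j+1$ times. The number of refinements is therefore at least
$$
\prod_{j=1}^{\ell}(n_j+1)\ge(7G)^{-\ell}\,\frac{\varphi_0}{\varphi_\ell}=(7G)^{-\ell}\,(B/8)^{1-(2/3)^{\ell}}.
$$

Now suppose that no cut is removed. Put the cuts $H_n(y)$ that have the same normal in one class, and let every other inequality form its own class. The number of classes is
$$
(4\ell-2)+2(2\ell+1)+2\ell=10\ell.
$$
Once one member of a class has been added, every member has deficit at most $1/G$, and hence weighted deficit at most $1$. Each round with $h>1$ therefore adds a cut from a new class, so there are at most $10\ell$ such rounds.

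Finally, replace $f$ by $f(Bx)/B^2=\frac12\|x\|^2+\zeta$ and $h$ by $h(Bx)/(GB)$. The new $h$ is $1$-Lipschitz, and the threshold $1$ becomes $\delta$. At the all-ones vector $x^\circ$, we have $h(x^\circ)\le-1/(2G)$ and $f(x^\circ)-\min f=M$. Assumption 2 therefore holds with $D=M$ and $\sigma=1/(2G)$. $\square$
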